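# A sharp solvability criterion and convergence bounds for projection methods for T-Sylvester equations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dopico, González, Kressner, and Simoncini introduced block and extended block Krylov projection methods for the real T-Sylvester equation $AX+X^TB=C$ with nonsingular coefficients. They showed that the compressed equations are uniquely solvable if the field of values of $M=AB^{-T}$ lies in the open unit disk, and they left the convergence of the methods open. We replace their hypothesis by a necessary and sufficient one: the compressed equations are uniquely solvable on all subspaces if and only if no real orthogonal compression of $M$ of order one equals $-1$ and none of order two has determinant $1$. Under this condition, and in exact arithmetic, both methods are quasi-optimal and reduce the residual by a factor $\varepsilon$ in $O(\kappa\log(\kappa/\varepsilon))$ steps. Here $\kappa$ depends only on $\|M\|_2$ and on the margin by which the condition holds. For $\varepsilon\le\kappa^{-3}$, this number of steps is optimal in the worst case, up to a constant factor.

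**Key words.** matrix equations, T-Sylvester equation, Krylov subspace, convergence analysis, field of values, decomposable numerical range

**AMS subject classification.** 65F45, 65F10, 15A24, 15A60

## 1 Introduction

We study the convergence of projection methods for the *T-Sylvester equation*

$$AX+X^TB=C,\qquad C=C_1C_2^T,\tag{1.1}$$

with data $A,B\in\mathbb R^{n\times n}$ and $C_1,C_2\in\mathbb R^{n\times r}$. This equation governs the perturbation of deflating subspaces of palindromic pencils [4], and it can be solved by a direct method when $n$ is moderate [6]. For large $n$ and small $r$, Dopico, González, Kressner, and Simoncini [7] proposed a Petrov-Galerkin framework and two instances of it, a block Krylov method (BK) and an extended block Krylov method (EK). More recently, Zulfiqar [13] proposed an interpolatory choice of subspaces and assessed it numerically.

Each step of BK and EK solves a small compressed T-Sylvester equation, which can be singular even when (1.1) is not. By [7, Theorem 4.1], this does not happen if the field of values of $M=AB^{-T}$ lies in the open unit disk. It is also shown in [7, Section 6] that the search spaces contain good approximations if the spectral radius of $M$ is less than one. The convergence of the approximations that the methods actually select is posed there as an open problem, and we know of no later solution. For standard Lyapunov and Sylvester equations, in contrast, there is a detailed theory under hypotheses that keep the fields of values of the coefficients apart; see [2, 3, 8, 12], and [5] for block spaces.

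The present paper finds the exact condition under which the conclusion of [7, Theorem 4.1] holds, and proves that this condition alone implies convergence. Let $\delta(M)$ be the minimum of all the numbers

$$|1+x^TMx|\quad\text{and}\quad|1-\det(U^TMU)|,$$

where $x\in\mathbb R^n$ is a unit vector and $U\in\mathbb R^{n\times2}$ has orthonormal columns. Our main result, Theorem 4.2, is a dichotomy. If $\delta(M)=0$, the first compressed equation of BK is singular for some right-hand side of rank one. If $\delta(M)>0$, all compressed equations are uniquely solvable, and the residuals of BK and EK after $m$ steps satisfy

$$\|R_m\|_F\le\kappa^c\,e^{-m/(230\kappa)}\,\|C\|_F,\qquad\kappa=\frac{\max\{2,\|M\|_2\}}{\min\{1/2,\delta(M)\}},$$

with an absolute constant $c$. Theorem 6.1 shows that the order $m/\kappa$ of the exponent cannot be improved for either method. Under the original hypothesis of [7], Theorem 5.1 gives the explicit bound $8w^{2m-1}(1-w)^{-1}\|C\|_F$, where $w<1$ is the numerical radius of $M$.

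The condition $\delta(M)>0$ allows one eigenvalue to lie on the opposite side of the unit circle from the others. It also allows the eigenvalue $1$, for which the reduction to a standard Sylvester equation in [7, Theorem 2.3] is singular. The results therefore do not follow from that reduction. We do, however, follow Beckermann [2] in relating the residual to shifted linear systems through a contour integral.

We assume throughout that $n\ge2$, that $B$ is nonsingular, and that arithmetic is exact. Whenever EK is considered, $A$ is nonsingular as well.

**Notation.** We write $\mathcal C=[C_1,C_2]$ and $\mathcal K_m(H,\mathcal C)=\operatorname{range}[\mathcal C,H\mathcal C,\dots,H^{m-1}\mathcal C]$. The spectrum of $H$ is $\operatorname{spec}(H)$, and its field of values is $\mathcal F(H)=\{z^*Hz:z^*z=1\}$. A *compression* of $H$ is a matrix $U^THU$, where $U$ is real with orthonormal columns. We use $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Linear maps on matrices carry the norm $\|\cdot\|$ induced by $\|\cdot\|_F$.

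## 2 Preliminaries and the projection framework

For a real or complex square matrix $H$, let

$$\mathcal T_H(Y)=HY+Y^T.$$

The residual of an approximate solution $\tilde X$ of (1.1) is

$$R(\tilde X)=A\tilde X+\tilde X^TB-C=\mathcal T_M(B^T\tilde X)-C.$$

We need the solvability criterion of [4, Lemma 5.10] in the following form.

**Lemma 2.1.** *If $H\in\mathbb C^{p\times p}$ has eigenvalues $\lambda_1,\dots,\lambda_p$, then the map $Y\mapsto\mathcal T_H(Y^T)$ has determinant*

$$\prod_i(1+\lambda_i)\prod_{i<j}(1-\lambda_i\lambda_j).$$

*Proof.* For diagonal $H$, the map acts separately on each entry $y_{ii}$ and on each pair $(y_{ij},y_{ji})$, with determinants $1+\lambda_i$ and $1-\lambda_i\lambda_j$. The substitutions $H\to SHS^{-1}$, $Y\to SYS^T$ extend the formula to diagonalizable matrices. The general case follows by continuity. □

Eliminating $Y^T$ between an equation and its transpose, as in [7, Theorem 2.3], gives

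$$\mathcal T_H(Y)=C\quad\Longrightarrow\quad Y-HYH^T=C^T-CH^T.\tag{2.1}$$

We next recall the framework of [7]. Let $\mathbb W\subseteq\mathbb R^n$ be a nonzero subspace, let $\mathbb V=B^{-T}\mathbb W$, and let $\mathcal W,\mathcal V$ be orthonormal bases of these spaces. The search space $\mathbb V\otimes\mathbb W$ consists of the matrices $\mathcal VY\mathcal W^T$. The approximation $X_{\mathbb W}=\mathcal VY\mathcal W^T$ is defined by the *compressed equation*

$$(\mathcal W^TA\mathcal V)Y+Y^T(\mathcal V^TB\mathcal W)=\hat C,\qquad\hat C=\mathcal W^TC\mathcal W.\tag{2.2}$$

The $m$th iterates $X_m$ of the two methods correspond to

$$\mathbb W_m=\mathcal K_m(M,\mathcal C)\quad\text{(BK)},\qquad\mathbb W_m=\mathcal K_m(M,\mathcal C)+\mathcal K_{m+1}(M^{-1},\mathcal C)\quad\text{(EK)}.$$

We set $R_m=R(X_m)$. Linearly dependent basis vectors are discarded, so no assumption on $\dim\mathbb W_m$ is needed.

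Write $B^T\mathcal V=\mathcal WS$ with $S$ nonsingular, and put $\hat Y=SY$. Then (2.2) becomes

$$\mathcal T_H(\hat Y)=\hat C,\qquad\text{where}\quad H=\mathcal W^TM\mathcal W,\quad B^TX_{\mathbb W}=\mathcal W\hat Y\mathcal W^T.\tag{2.3}$$

As usual for Galerkin methods, stability of the compressed problem implies quasi-optimality.

**Lemma 2.2.** *Assume that $\operatorname{range}(\mathcal C)\subseteq\mathbb W$ and that $\mathcal T_H$ is invertible. Let $G=M\mathcal W-\mathcal WH$. Then*

$$\|R(X_{\mathbb W})\|_F=\|G\hat Y\|_F\le\bigl(1+\|M\|_2^2\,\|\mathcal T_H^{-1}\|^2\bigr)^{1/2}\min_{\tilde X\in\mathbb V\otimes\mathbb W}\|R(\tilde X)\|_F.$$

*Proof.* If $B^T\tilde X=\mathcal W\tilde Y\mathcal W^T$, then

$$R(\tilde X)=\mathcal W\,\mathcal T_H(\tilde Y-\hat Y)\,\mathcal W^T+G\tilde Y\mathcal W^T.$$

The choice $\tilde Y=\hat Y$ gives the equality. Since $G=(I-\mathcal W\mathcal W^T)M\mathcal W$, the two terms are orthogonal and $\|G\|_2\le\|M\|_2$. The inequality follows by applying Cauchy-Schwarz to

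$$\|G\hat Y\|_F\le\|G\tilde Y\|_F+\|M\|_2\,\|\mathcal T_H^{-1}\|\,\|\mathcal T_H(\tilde Y-\hat Y)\|_F.\qquad\square$$

Our criterion uses real versions of the decomposable numerical ranges; see, e.g., [1] for the complex case.

**Definition 2.3.** *For a real square matrix $H$ and $k=1,2$, let $\mathcal D_k(H)$ be the set of determinants of the compressions of $H$ of order $k$. We set*

$$\delta(M)=\min\{\operatorname{dist}(-1,\mathcal D_1(M)),\ \operatorname{dist}(1,\mathcal D_2(M))\}.$$

The number $\det(U^THU)$ depends only on $\operatorname{range}(U)$, and real Grassmannians are compact and connected. Hence $\mathcal D_k(H)$ is a compact interval, which is empty if $k$ exceeds the order of $H$. Moreover, $\mathcal D_1(H)=\operatorname{Re}\mathcal F(H)$, and neither interval grows when $H$ is replaced by a compression.

The eigenvalues of a compression of $M$ lie in $\mathcal F(M)$. So if $w=\max_{z\in\mathcal F(M)}|z|<1$, as assumed in [7, Theorem 4.1], then $\delta(M)\ge1-w$. The next example shows that the condition $\delta(M)>0$ is strictly weaker.

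**Example 2.4.** Let $M=\operatorname{diag}(\mu,N)$, where $\mu\ge0$ is a scalar and $N$ has order at least two and satisfies $\|N\|_2\le1/2$. Every plane has an orthonormal basis of the form $(\cos\phi,\ x\sin\phi)$, $(0,y)$, with $x,y$ orthonormal. The corresponding compression has determinant

$$\mu\,y^TNy\,\cos^2\phi+\det\bigl([x,y]^TN[x,y]\bigr)\sin^2\phi.$$

Therefore

$$\delta(M)\ge\min\{1/2,\ 1-\mu\max\mathcal D_1(N)\}.\tag{2.4}$$

In particular, $\delta(M)\ge1/2$ for $\mu=1$. If $N+N^T$ is negative semidefinite, the same bound holds for arbitrarily large $\mu$.

## 3 Eigenvalues and resolvents of the compressed matrices

In this section and in Proposition 4.1 we fix numbers $0<\delta\le1/2$ and $L\ge2$, and put

$$\kappa=\frac L\delta\ge4,\qquad\eta=\frac1{10\kappa}\le\frac\delta{20}.$$

We write $a\lesssim b$, or $b\gtrsim a$, if $a\le\kappa^cb$ for an absolute constant $c$. Since $\kappa\ge4$, this notation also absorbs absolute constant factors.

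We distinguish three types of real square matrices $H$ and attach a number $\omega$ and a region $\Delta$ to each.

- **Type I:** $\mathcal D_1(H)\subseteq[-1+\delta,\infty)$ and $\mathcal D_2(H)\subseteq(-\infty,1-\delta]$. Here $\omega=\sqrt{1-\delta}$ and $\Delta=\{|z|\le\omega\}$.
- **Type II:** $\mathcal D_1(H)\subseteq[-1+\delta,\infty)$ and $\mathcal D_2(H)\subseteq[1+\delta,\infty)$. Here $\omega=\sqrt{1+\delta}$ and $\Delta=\{\operatorname{Re}z\ge\omega\}$.
- **Type III:** $\mathcal D_1(H)\subseteq(-\infty,-1-\delta]$. Here $\omega=\sqrt{1+\delta}$ and $\Delta=\{\operatorname{Re}z\le-\omega\}$, so that $\mathcal F(H)\subseteq\Delta$.

A matrix of one of these types with $\|H\|_2\le L$ is called *admissible*. Its compressions are admissible of the same type. Because the sets $\mathcal D_k$ are intervals, $M$ is admissible whenever $\delta(M)\ge\delta$ and $\|M\|_2\le L$.

### 3.1 Outlying eigenvalues

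Given an eigenvalue $\lambda$ of $H$, there is a real orthogonal matrix $Q$ such that

$$Q^THQ=\begin{bmatrix}H_1&H_{12}\\0&H_2\end{bmatrix}.\tag{3.1}$$

Here $H_1=[\lambda]$ if $\lambda$ is real, and otherwise $H_1$ has order two and eigenvalues $\lambda,\bar\lambda$. The key observation is that an eigenvalue outside $\Delta$ forces the whole field of values of $H_2$ away from it.

**Lemma 3.1.** *Let $H$ be of type I or II and of order at least three. Let $\lambda\in\operatorname{spec}(H)\setminus\Delta$ and $\alpha=\operatorname{Re}\lambda$. Then the following statements hold.*

(a) *We have $\alpha>0$. For type I, $\lambda$ is real and $\lambda>\omega$.*

(b) *In* (3.1), *$\mathcal F(H_2)$ lies in the half-plane $P$ given by $\operatorname{Re}z\le\omega^2/\alpha$ for type I and by $\operatorname{Re}z\ge\omega^2/\alpha$ for type II.*

(c) *We have $\operatorname{dist}(\lambda,P)\ge\operatorname{dist}(\lambda,\Delta)$ and $\operatorname{spec}(H_2)\subseteq\Delta\cap P$.*

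*Proof.* Since $\alpha\in\mathcal D_1(H_1)$, there is a real unit vector $x$ with $x^TH_1x=\alpha$. For any real unit vector $y$, the compression of (3.1) to the vectors $(x,0)$ and $(0,y)$ is triangular, with diagonal entries $\alpha$ and $y^TH_2y$. Thus

$$\alpha\beta\in\mathcal D_2(H)\qquad\text{for all }\beta\in\mathcal D_1(H_2).\tag{3.2}$$

(a) For type I, a nonreal $\lambda$ would satisfy $|\lambda|^2=\det H_1\le\omega^2$, which is excluded. So $\lambda$ is real, and $\lambda\ge-1+\delta\ge-\omega$ forces $\lambda>\omega$. For type II, (3.2) gives $\alpha\beta>1$ with $\alpha,\beta>-1$, so both factors are positive.

(b) Divide (3.2) by $\alpha$.

(c) The number $\omega$ lies between $\alpha$ and $\omega^2/\alpha$, which gives the first claim. By (b), $\operatorname{spec}(H_2)\subseteq P$. For type II we have $P\subseteq\Delta$. For type I, part (a) shows that every eigenvalue of $H$ outside $\Delta$ is real and exceeds $\omega$, so it does not lie in $P$. □

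### 3.2 A resolvent bound

For types I and II the field of values need not lie in $\Delta$, so it does not control the resolvent outside $\Delta$. We obtain a substitute by applying Lemma 3.1 to real perturbations of $H$. We use the elementary bounds

$$\|(\xi I-N)^{-1}\|_2\le\frac1{\operatorname{dist}(\xi,\mathcal F(N))},\qquad\|(\xi I-N)^{-1}\|_2\le\frac{\|\xi I-N\|_2}{\operatorname{dist}(\xi,\operatorname{spec}(N))^2},\tag{3.3}$$

the second of which requires $N$ to have order at most two. For the block form (3.1), we also have

$$\|(\xi I-H)^{-1}\|_2\le\gamma_1+\gamma_2+\|H\|_2\,\gamma_1\gamma_2,\qquad\gamma_j=\|(\xi I-H_j)^{-1}\|_2.\tag{3.4}$$

**Lemma 3.2.** *Let $H$ be admissible of type I or II. If $\operatorname{dist}(\zeta,\Delta\cup\operatorname{spec}(H))\ge\eta$, then $\|(\zeta I-H)^{-1}\|_2\lesssim1$.*

*Proof.* By (3.3), we may assume that $|\zeta|\le2L$ and that $H$ has order at least three. Put $\epsilon=10^{-5}\eta^3/L^2$. It suffices to derive a contradiction from the existence of a complex unit vector $z$ such that $g=(H-\zeta I)z$ satisfies $\|g\|_2\le\epsilon^2/(7L)$.

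We first construct a real matrix $E$ with $\|E\|_2\le2\epsilon$ such that $H'=H+E$ has an eigenvalue $\lambda$ with $|\lambda-\zeta|\le\epsilon$. Constructions of this kind are familiar from real stability radii [10]. Write $\zeta=\zeta_1+i\zeta_2$. If $|\zeta_2|\le\epsilon$, the real matrix $H-\zeta_1I$ has a singular value at most $2\epsilon$, and we can take $\lambda=\zeta_1$.

If $|\zeta_2|>\epsilon$, multiply $z=x+iy$ by a unimodular number so that $z^Tz\ge0$. Then $x\perp y$ and $\|y\|_2\le\|x\|_2$, so $\|x\|_2\ge1/\sqrt2$. From $\operatorname{Im}g=(H-\zeta_1I)y-\zeta_2x$ and $\|g\|_2\le|\zeta_2|/4$, we get

$$3L\|y\|_2\ge\Bigl(\frac1{\sqrt2}-\frac14\Bigr)|\zeta_2|,\qquad\text{hence}\qquad\|y\|_2\ge\frac\epsilon{7L}.$$

The matrix

$$E=-\frac{(\operatorname{Re}g)\,x^T}{\|x\|_2^2}-\frac{(\operatorname{Im}g)\,y^T}{\|y\|_2^2}$$

satisfies $Ez=-g$ and $\|E\|_2\le\|g\|_2/\|y\|_2\le\epsilon$. We can thus take $\lambda=\zeta$.

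For matrices of order two, $|\det N-\det N'|\le(\|N\|_2+\|N'\|_2)\|N-N'\|_2$. Since $\|H'\|_2\le2L$, the matrix $H'$ has the same type as $H$, with $\delta$ replaced by $\delta-6L\epsilon>0$. This changes $\omega$ by at most $6L\epsilon$, so the region $\Delta'$ of $H'$ satisfies $\operatorname{dist}(\lambda,\Delta')\ge\eta/2$. Lemma 3.1 then gives a block form (3.1) of $H'$ with

$$\operatorname{dist}(\lambda,\mathcal F(H_2'))\ge\eta/2.$$

One of the two circles with center $\lambda$ and radius $\eta/8$ or $\eta/4$ has distance at least $\eta/16$ from $\{\lambda,\bar\lambda\}$. On this circle, (3.3) gives $\gamma_1\le1280L/\eta^2$ and $\gamma_2\le4/\eta$ for the blocks of $H'$. By (3.4),

$$\|E\|_2\,\|(\xi I-H')^{-1}\|_2\le2\epsilon\cdot12000\,L^2/\eta^3<1.$$

Hence no matrix $H'-sE$ with $0\le s\le1$ has an eigenvalue on the circle. By continuity, $H$ has an eigenvalue inside it. This eigenvalue is within $\eta/4+\epsilon<\eta$ of $\zeta$, a contradiction. □

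### 3.3 Separation from the reciprocals

Let $H$ be admissible of order at least three. If $H$ has an eigenvalue $\lambda\notin\Delta$, it is of type I or II. We then take $H_1,H_2,P$ from Lemma 3.1 and set $\Lambda=\{\lambda,\bar\lambda\}$. Otherwise we let $H_1$ be void and set $H_2=H$, $P=\mathbb C$, and $\Lambda=\emptyset$. Define the compact convex set

$$\Sigma=\{z:\ \operatorname{dist}(z,\Delta)\le\eta,\ \operatorname{dist}(z,P)\le\eta,\ |z|\le2L\}.$$

It lies in the disk $|z|\le\rho$, where $\rho=1$ for type I and $\rho=2L$ for types II and III.

**Lemma 3.3.** *With this notation, the following statements hold.*

(a) *The spectrum of $H_2$ lies in the interior of $\Sigma$, and $\|(\zeta I-H_2)^{-1}\|_2\lesssim1$ for all $\zeta$ outside this interior. Every $\lambda\in\Lambda$ satisfies $1/L\le|\lambda|\le L$.*

(b) *Let $\zeta=(1+\theta)/\xi$, where $0\ne\xi\in\Sigma\cup\Lambda$ and $|\theta|\le\delta/20$. Then $\operatorname{dist}(\zeta,\Sigma)\ge\eta\rho$. For types II and III, moreover, $|z|\ge1$ and $|\zeta/z|\le1-\delta/5$ for all $z\in\Sigma$.*

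(c) *For every such $\zeta$ and every $k\ge0$, there is a polynomial $q$ of degree at most $k$ with*

$$q(\zeta)=1,\qquad\max_\Sigma|q|\le2e^{-k/(230\kappa)}.$$

*Proof.* (a) The first claim follows from $\operatorname{spec}(H_2)\subseteq\Delta\cap P$. If $\zeta$ is not interior to $\Sigma$, then $\operatorname{dist}(\zeta,\Delta)\ge\eta$, or $\operatorname{dist}(\zeta,P)\ge\eta$, or $|\zeta|\ge2L$. In the first case we apply Lemma 3.2 to $H_2$ for types I and II, and (3.3) for type III. In the other two cases we use (3.3).

For $\lambda\in\Lambda$, we have $\lambda>\omega>1/L$ for type I. For type II, Lemma 3.1(b) gives $\omega^2/\alpha\le L$, so $|\lambda|\ge\alpha\ge1/L$.

(b) Consider type I, for which $|z|\le\omega+\eta\le1-9\delta/20$ on $\Sigma$. If $\xi\in\Sigma$, then $|\zeta|\ge1-\delta/20$, and the distance is at least $2\delta/5\ge\eta$. If $\xi=\lambda\in\Lambda$, then for $z\in\Sigma$,

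$$\operatorname{Re}(\zeta-z)\ge\frac{1-\delta/20}\lambda-\frac{1-\delta}\lambda-\eta\ge\frac{19\delta}{20L}-\eta\ge\eta.$$

For types II and III, put $a=\omega$ if $\Lambda=\emptyset$, and $a=\omega^2/\alpha>\omega$ otherwise. Note that $1/\omega\le1-\delta/3$. On $\Sigma$ we have

$$|z|\ge a-\eta\ge a(1-\delta/20)\ge1.$$

Hence $1/|\xi|\le1\le a/\omega$ for $\xi\in\Sigma$. For $\xi\in\Lambda$, we have $1/|\xi|\le1/\alpha\le a/\omega$. In both cases,

$$|\zeta|\le a(1-\delta/3)(1+\delta/20)\le a(1-\delta/4).$$

It follows that $|z|-|\zeta|\ge\delta/5=\eta\rho$ and $|\zeta/z|\le1-\delta/5$.

(c) If $|\zeta|\ge2\rho$, take $q(z)=(z/\zeta)^k$. Otherwise, by (b) and convexity, there is a unimodular $\nu$ with $\operatorname{Re}\,\nu(z-\zeta)\le-\eta\rho$ on $\Sigma$. Set

$$s=\frac{(k+1)\,\nu\,(z-\zeta)}{3e^2\rho},\qquad q(z)=\sum_{j=0}^k\frac{s^j}{j!}.$$

Then $q(\zeta)=1$. On $\Sigma$ we have $|s|\le(k+1)/e^2$ and $\operatorname{Re}s\le-k\eta/23$. Since $\operatorname{Re}s\le0$, Taylor's formula gives

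$$|q(z)|\le|e^s|+\frac{|s|^{k+1}}{(k+1)!}\le e^{-k\eta/23}+e^{-(k+1)}\le2e^{-k/(230\kappa)}.\qquad\square$$

## 4 Solvability of the compressed equation and convergence

We would like to represent $\mathcal T_H^{-1}(C)$ by applying a Rosenblum-type contour integral [11] to (2.1). However, that equation is singular if $1\in\operatorname{spec}(H)$, which admissibility permits. We therefore replace $H$ by $tH$, let $t$ run over a small closed curve around $1$, and recover the case $t=1$ from the maximum principle.

**Proposition 4.1.** *Let $H\in\mathbb R^{p\times p}$ be admissible.*

(a) *The map $\mathcal T_H$ is invertible, and $\|\mathcal T_H^{-1}\|\lesssim1$.*

*Moreover, let $Z=\mathcal T_H^{-1}(C)$ with $C=C_1C_2^T\in\mathbb R^{p\times p}$, and let $k\ge2$. Let $\Pi$ be the orthogonal projector onto $\mathbb U^\perp$, for a subspace $\mathbb U\subseteq\mathbb R^p$.*

(b) *If $\mathbb U=\mathcal K_k(H,\mathcal C)$, then $\|\Pi Z\|_F\lesssim e^{-k/(230\kappa)}\|C\|_F$.*

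(c) *If $H$ is nonsingular and of type II or III, and $\mathbb U=\mathcal K_{k+1}(H^{-1},\mathcal C)$, then $\|\Pi Z\|_F\lesssim e^{-\delta k/5}\|C\|_F$.*

*Proof.* The real parts of the eigenvalues $\lambda_i$ of $H$ lie in $\mathcal D_1(H)$, so $|1+\lambda_i|\ge\delta$.

Suppose first that $p\le2$. The determinant in Lemma 2.1 then has modulus at least $\delta^3$. Since $\mathcal T_H$ has norm at most $1+L$ and acts on a space of dimension at most four, (a) follows. In (b) and (c), the space $\mathbb U$ is invariant under $H$ by the Cayley-Hamilton theorem. Thus $\mathcal T_H$ maps $\mathbb U\otimes\mathbb U$ bijectively onto itself, and $\Pi Z=0$.

From now on, let $p\ge3$. We use the notation of Section 3.3.

*Step 1. An analytic family.* For complex $u$ with $|u|\le\delta/40$, let $t=(1+u)^{-1/2}$, with the principal branch. Since $|t^{-1}-1|\le|u|<\delta$, we have $1+t\lambda_i\ne0$.

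We also have $\lambda_i\lambda_j\ne1+u$ for $i\ne j$. If one of the two eigenvalues belongs to $H_2$, this follows from Lemma 3.3(b). Otherwise they form a nonreal pair in $\Lambda$, the type is II, and their product is $\det H_1\ge1+\delta$.

By Lemma 2.1, $Z(u)=\mathcal T_{tH}^{-1}(C)$ exists and is analytic on the closed disk $|u|\le\delta/40$. Choose $\tau\in\{\delta/80,\delta/40\}$. If $\Lambda$ consists of one real number $\lambda$, make this choice so that

$$|1+u-\lambda^2|\ge\delta/160\qquad\text{for }|u|=\tau.\tag{4.1}$$

By the maximum principle, it suffices to prove the asserted bounds for $Z(u)$ and $\Pi Z(u)$ with $|u|=\tau$. Fix such a $u$.

*Step 2. The contour.* Let $\Omega$ be the union of $\Sigma$ and the disks

$$\{\lambda/(1+v):\ |v|\le\delta/400\},\qquad\lambda\in\Lambda.$$

Its interior contains $\operatorname{spec}(H)$. Its positively oriented boundary $\Gamma$ consists of finitely many segments and circular arcs, of total length at most $12\pi L$.

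For $0\ne\xi\in\Omega$, put $\zeta=(1+u)/\xi$. Then $\zeta=(1+\theta)/\xi_0$ with $\xi_0\in\Sigma\cup\Lambda$ and $|\theta-u|\le\delta/320$. In particular $|\theta|\le\delta/20$, so Lemma 3.3(b) and (c) apply to $\zeta$. We claim that also

$$|\zeta-\lambda|\gtrsim1\qquad\text{for all }\lambda\in\Lambda.\tag{4.2}$$

Indeed, $|\zeta-\lambda|\ge|1+\theta-\xi_0\lambda|/(2L)$, and there are three cases.

- If $\xi_0\in\Sigma$, Lemma 3.3(b) applied to $(1+\theta)/\lambda$ gives $|1+\theta-\xi_0\lambda|\ge|\lambda|\eta\ge\eta/L$.
- If $\xi_0\in\Lambda$ is nonreal, then $|\xi_0\lambda|\ge1+\delta$, so $|1+\theta-\xi_0\lambda|\ge\delta/2$.
- If $\xi_0=\lambda$ is real, then (4.1) gives $|1+\theta-\lambda^2|\ge\delta/320$.

It follows that $I-t^2\xi H$ is nonsingular for every $\xi\in\Omega$.

Now let $\xi\in\Gamma$. This point is not interior to $\Sigma$, and $|\xi-\lambda|\ge\delta/(800L)$ for $\lambda\in\Lambda$. Moreover, $|\xi|\ge\eta$: for type I the set $\Sigma$ contains the disk $|z|\le\eta$, and for the other types $|z|\ge1/(2L)$ on $\Omega$. Combining these facts with (4.2), Lemma 3.3, (3.3), and (3.4), we obtain

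$$|\zeta|\lesssim1,\qquad\|(\xi I-H)^{-1}\|_2\lesssim1,\qquad\|(\zeta I-H)^{-1}\|_2\lesssim1\qquad(\xi\in\Gamma).\tag{4.3}$$

*Step 3. Proof of* (a). By (2.1),

$$Z(u)-t^2HZ(u)H^T=F,\qquad F=C^T-tCH^T.$$

This equation has a unique solution, because $I-t^2\xi H$ is nonsingular for $\xi\in\operatorname{spec}(H)$. The solution is

$$Z(u)=\frac1{2\pi i}\int_\Gamma(I-t^2\xi H)^{-1}F\,(\xi I-H^T)^{-1}\,d\xi.\tag{4.4}$$

To verify this, apply $Y\mapsto Y-t^2HYH^T$ to the integrand. The result is

$$F(\xi I-H^T)^{-1}+t^2(I-t^2\xi H)^{-1}HF.$$

The first term integrates to $2\pi iF$, and the second is analytic on $\Omega$.

Since $(I-t^2\xi H)^{-1}=\zeta(\zeta I-H)^{-1}$ and $\|F\|_F\lesssim\|C\|_F$, formulas (4.3) and (4.4) give $\|Z(u)\|_F\lesssim\|C\|_F$. As $C$ is arbitrary, (a) follows.

*Step 4. Proof of* (b) *and* (c). Fix $\xi\in\Gamma$ and the corresponding $\zeta$. For (b), let $q$ be the polynomial of Lemma 3.3(c) of degree at most $k-2$. For (c), let $q(z)=(\zeta/z)^k$. By Lemma 3.3, $\max_\Sigma|q|\lesssim\sigma$, where $\sigma=e^{-k/(230\kappa)}$ in (b) and $\sigma=e^{-\delta k/5}$ in (c).

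Let $\chi$ be the characteristic polynomial of $H_1$, with $\chi=1$ if $H_1$ is void, and set

$$f(z)=\frac{\chi(z)q(z)}{\chi(\zeta)},\qquad g(z)=\frac{1-f(z)}{\zeta-z}.$$

Since $f(\zeta)=1$, the function $g$ is a polynomial of degree at most $k-1$ in (b), and a linear combination of $z^{-1},\dots,z^{-k}$ in (c). The columns of $F$ are complex linear combinations of those of $\mathcal C$. Hence $\Pi g(H)F=0$, that is,

$$\Pi(\zeta I-H)^{-1}F=\Pi(\zeta I-H)^{-1}f(H)F.\tag{4.5}$$

In the coordinates (3.1), the first block column of $\chi(H)$ vanishes. Therefore

$$\|\chi(H)q(H)\|_2\le\|\chi(H)\|_2\,\|q(H_2)\|_2\le4L^2\|q(H_2)\|_2.$$

Cauchy's formula on $\partial\Sigma$ and Lemma 3.3(a) give $\|q(H_2)\|_2\lesssim\sigma$. Also $|\chi(\zeta)|\gtrsim1$ by (4.2). Thus $\|f(H)\|_2\lesssim\sigma$, and (4.3) and (4.5) yield

$$\|\Pi(\zeta I-H)^{-1}F\|_F\lesssim\sigma\|C\|_F$$

uniformly on $\Gamma$. Multiplying (4.4) by $\Pi$ and using (4.3) once more gives $\|\Pi Z(u)\|_F\lesssim\sigma\|C\|_F$. □

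We can now prove the main result.

**Theorem 4.2.** *Let $A,B\in\mathbb R^{n\times n}$ with $n\ge2$ and $B$ nonsingular, and let $M=AB^{-T}$. The following conditions are equivalent:*

(i) *$\delta(M)>0$;*

(ii) *for every nonzero subspace $\mathbb W\subseteq\mathbb R^n$, the compressed equation* (2.2) *has a unique solution for every right-hand side;*

(iii) *for all nonzero vectors $C_1,C_2\in\mathbb R^n$, the compressed equation in the first step of BK has a unique solution.*

*Assume that these conditions hold, and put $\delta=\min\{1/2,\delta(M)\}$, $L=\max\{2,\|M\|_2\}$, and $\kappa=L/\delta$. Then* (1.1) *has a unique solution $X$, and the following bounds hold for every $r$ and every $m\ge1$, with an absolute constant $c$.*

(a) *Every compression $H$ of $M$ satisfies $\|\mathcal T_H^{-1}\|\le\kappa^c$. If $\operatorname{range}(\mathcal C)\subseteq\mathbb W$, then*

$$\|R(X_{\mathbb W})\|_F\le\kappa^c\min_{\tilde X\in\mathbb V\otimes\mathbb W}\|R(\tilde X)\|_F.$$

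(b) *The iterates of BK, and those of EK if $A$ is nonsingular, satisfy*

$$\|R_m\|_F+\|B^T(X-X_m)\|_F\le\kappa^c\,e^{-m/(230\kappa)}\,\|C\|_F.$$

(c) *If $A$ is nonsingular and $\mathcal D_2(M)\subset(1,\infty)$, the iterates of EK satisfy*

$$\|R_m\|_F+\|B^T(X-X_m)\|_F\le\kappa^c\,e^{-\delta m/5}\,\|C\|_F.$$

*Proof.* If (i) holds, then $M$ and all its compressions are admissible. Proposition 4.1(a) and (2.3) give (ii) and the unique solvability of (1.1). Together with Lemma 2.2, they also give (a). Clearly (ii) implies (iii).

Suppose that (i) fails. Then either $x^TMx=-1$ for a real unit vector $x$, or $\det([x,y]^TM[x,y])=1$ for a real orthonormal pair $x,y$. Take $C_1=C_2=x$ in the first case, and $C_1=x$, $C_2=y$ in the second. The compression $H$ of $M$ to $\mathbb W_1=\operatorname{range}(\mathcal C)$ then equals $[-1]$, or has two eigenvalues with product $1$. By Lemma 2.1, $\mathcal T_H$ is singular, so (iii) fails. This proves the equivalence.

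In (b) and (c) it suffices to bound the residual, since $B^T(X_m-X)=\mathcal T_M^{-1}(R_m)$. For $m\le2$ the bounds follow from (a) with $\tilde X=0$. Let $m\ge3$, and choose

$$\mathbb U=\mathcal K_{m-1}(M,\mathcal C)\ \text{ for (b)},\qquad\mathbb U=\mathcal K_{m+1}(M^{-1},\mathcal C)\ \text{ for (c)}.$$

In both cases $\mathbb U+M\mathbb U\subseteq\mathbb W_m$.

Let $Z=B^TX$. Let $\Pi$ and $P_m$ be the orthogonal projectors onto $\mathbb U^\perp$ and $\mathbb W_m$, respectively. Then $\|(I-P_m)Z\|_F\le\|\Pi Z\|_F$. From $Z^T=C-MZ$ we also get

$$\|Z(I-P_m)\|_F=\|(I-P_m)MZ\|_F=\|(I-P_m)M\Pi Z\|_F\le L\|\Pi Z\|_F.$$

The matrix $\tilde X=B^{-T}P_mZP_m$ belongs to the search space, and

$$\|R(\tilde X)\|_F=\|\mathcal T_M(P_mZP_m-Z)\|_F\le(1+L)^2\|\Pi Z\|_F.$$

By (a), $\|R_m\|_F\lesssim\|\Pi Z\|_F$. Now (b) follows from Proposition 4.1(b). Under the hypothesis of (c), $M$ is of type II or III, and Proposition 4.1(c) applies. □

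**Remark 4.3.** A spectral radius smaller than one does not imply (i). The matrix $M=\begin{bmatrix}1/2&3\\0&1/2\end{bmatrix}$ satisfies $x^TMx=-1$ for $x=(1,-1)^T/\sqrt2$, so BK breaks down for $C=xx^T$. Conversely, Example 2.4 shows that (i) is compatible with an arbitrarily large spectral radius.

**Remark 4.4.** The variant BK-TR of [7] applies BK to $B^TX+X^TA^T=C^T$. For nonsingular $A$, Theorem 4.2 covers it after replacing $M$ by $M^{-1}$ and the weight $B^T$ by $A$.

## 5 Explicit bounds under field of values conditions

The exponent $c$ produced by the proof of Theorem 4.2 is large, and we have not optimized it. When $\mathcal F(M)$ avoids the unit circle, simpler arguments give explicit constants. Part (a) below has exactly the hypothesis of [7, Theorem 4.1].

**Theorem 5.1.** *Let $B$ be nonsingular, $M=AB^{-T}$, and $m\ge1$.*

(a) *If $w=\max_{z\in\mathcal F(M)}|z|<1$, then the residuals of BK, and those of EK if $A$ is nonsingular, satisfy*

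$$\|R_m\|_F\le\frac{8\,w^{2m-1}}{1-w}\,\|C\|_F.$$

(b) *If $\mathcal F(M)$ lies in $\{\operatorname{Re}z\ge a\}$ or in $\{\operatorname{Re}z\le-a\}$ for some $a>1$, then the residuals of EK satisfy*

$$\|R_m\|_F\le\Bigl(1+\frac{\|M\|_2^2}{(a-1)^2}\Bigr)^{1/2}a^{-2m}\,\|C\|_F.$$

*Proof.* We use the notation of (2.3) and Lemma 2.2 with $\mathbb W=\mathbb W_m$.

(a) By induction, $\mathcal WH^j\mathcal W^T\mathcal C=M^j\mathcal C$ for $0\le j\le m-1$. Hence $GH^j\mathcal W^T\mathcal C=0$ for $0\le j\le m-2$. Solving (2.1) for $\hat Y$ by its Neumann series, we find

$$G\hat Y=\sum_{j\ge m-1}GH^j(\hat C^T-\hat CH^T)(H^T)^j.\tag{5.1}$$

By Berger's power inequality [9], the numerical radius of $H^j$ is at most $w^j$. The spectral norm is at most twice the numerical radius, so $\|H^j\|_2\le2w^j$ and $\|G\|_2\le2w$. Therefore

$$\|R_m\|_F\le8w\sum_{j\ge m-1}(w^{2j}+w^{2j+1})\,\|C\|_F=\frac{8w^{2m-1}}{1-w}\,\|C\|_F.$$

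(b) For real $Y$ we have $|\operatorname{trace}(Y^T\mathcal T_H(Y))|\ge(a-1)\|Y\|_F^2$, so $\|\mathcal T_H^{-1}\|\le1/(a-1)$. Moreover, $\|M^{-1}\|_2\le1/a$ by (3.3). As in [7, Section 6], consider a fixed point iteration, here

$$Z_0=0,\qquad Z_{j+1}=M^{-1}(C-Z_j^T).$$

For $j\ge1$, the matrix $\mathcal T_M(Z_j)-C=(Z_j-Z_{j-1})^T$ has Frobenius norm at most $a^{-j}\|C\|_F$. The recurrence

$$Z_{j+2}=M^{-1}C-M^{-1}(C^T-Z_j)M^{-T}$$

shows that the columns of $Z_{2m}$ and of $Z_{2m}^T$ lie in $\mathcal K_{m+1}(M^{-1},\mathcal C)$. The claim follows from Lemma 2.2 with $\tilde X=B^{-T}Z_{2m}$. □

**Remark 5.2.** The power $w^{2m-1}$ is attained by BK. Let $n>m$, $B=I$, $A=wJ$, and $C_1=C_2=e_1$, where $J$ is the cyclic shift $e_j\mapsto e_{j+1}$. Only the term $j=m-1$ remains in (5.1), and it equals $w^{2m-1}e_{m+1}e_m^T$.

## 6 Optimality of the convergence rate

The order $m/\kappa$ of the exponent in Theorem 4.2(b) is a limitation of the search spaces themselves. No other way of selecting an approximation from them can improve it.

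**Theorem 6.1.** *Let $0<\delta\le1/2$, $L\ge2$, $\kappa=L/\delta$, and $m\ge1$. For all sufficiently large $n$, there is an equation* (1.1) *with $B=I$, with $A=M$ normal and nonsingular, and with unit vectors $C_1,C_2$, such that $\|M\|_2=L$, $\delta(M)=\delta$, and*

$$\|R(\tilde X)\|_F\ge\kappa^{-3/2}e^{-4m/\kappa}$$

*for every $\tilde X$ in the $m$th search space of BK or EK.*

*Proof.* Let $a=(1-\delta)/L\in(0,1/2)$, let $J$ be the cyclic shift of order $n-1$, and let $b$ be the first coordinate vector of $\mathbb R^{n-1}$. Set

$$N=\Bigl(a-\frac14\Bigr)I+\frac14J,\qquad M=\begin{bmatrix}L&0\\0&N\end{bmatrix},\qquad C_1=\begin{bmatrix}1\\0\end{bmatrix},\qquad C_2=\begin{bmatrix}0\\b\end{bmatrix}.$$

The matrix $N$ is normal and nonsingular, with $\|N\|_2\le1/2$ and $\max\mathcal D_1(N)=a$. By (2.4), $\delta(M)\ge\delta$. Equality holds because $La=1-\delta\in\mathcal D_2(M)$.

It suffices to consider EK, whose search space contains that of BK. Any $\tilde X$ in this space has the form

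$$\tilde X=\begin{bmatrix}*&y^T\\x&*\end{bmatrix},\qquad x=g(N)b,\quad g\in\operatorname{span}\{z^{-m},\dots,z^{m-1}\}.$$

The off-diagonal blocks of its residual are $R_{21}=Nx+y$ and $R_{12}^T=Ly+x-b$. Thus $LR_{21}-R_{12}^T=f(N)b$, where

$$f(z)=1-(1-Lz)g(z)\in\operatorname{span}\{z^{-m},\dots,z^m\},\qquad f(1/L)=1.$$

Since $1+L^2\le\kappa^2$, the Cauchy-Schwarz inequality gives

$$\|f(N)b\|_2\le\kappa\,\|R(\tilde X)\|_F.\tag{6.1}$$

Let $h(s)=s^{-m}f(a-1/4+s/4)$. Because $|1-4a|<1$, this function is analytic on $|s|\ge1$, including infinity. Denote by $\|h\|^2$ the mean of $|h|^2$ over the unit circle. At $s_0=1+4/\kappa$ we have $h(s_0)=s_0^{-m}$. Applying Cauchy-Schwarz to the expansion of $h$ in powers of $1/s$, and using $\kappa\ge4$, we obtain

$$\|h\|^2\ge(1-s_0^{-2})\,s_0^{-2m}\ge\frac3\kappa\,e^{-8m/\kappa}.$$

Diagonalizing $J$ by the Fourier matrix shows that $\|f(N)b\|_2^2$ is the mean of $|h|^2$ over the $(n-1)$st roots of unity. These means are quadratic forms in $f$ on the fixed finite-dimensional space $\operatorname{span}\{z^{-m},\dots,z^m\}$. As $n\to\infty$, they converge to the positive definite form $\|h\|^2$. For large $n$, therefore, $\|f(N)b\|_2^2\ge\|h\|^2/3$ for all such $f$ simultaneously. Together with (6.1), this proves the claim. □

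Fix $\delta$, $L$, and a tolerance $\varepsilon\le\kappa^{-3}$. By Theorem 4.2(b), $O(\kappa\log(1/\varepsilon))$ steps of either method always give $\|R_m\|_F\le\varepsilon\|C\|_F$. By Theorem 6.1, some problems with these parameters require at least $\frac18\kappa\log(1/\varepsilon)$ steps. The worst-case number of steps, over all dimensions, is thus $\Theta(\kappa\log(1/\varepsilon))$.

## 7 Conclusions and future work

For real T-Sylvester equations with nonsingular $B$, the compressions of $AB^{-T}$ of orders one and two decide whether all compressed equations are uniquely solvable. When they are, the projection methods of [7] are quasi-optimal and converge geometrically in exact arithmetic. The bounds do not depend on the dimension or on the rank of the right-hand side, and the rate has the optimal worst-case order. For BK, this settles the convergence question of [7] on the largest class of coefficients for which the method is defined for every right-hand side.

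Three questions remain open. We do not know the smallest exponent $c$ in Theorem 4.2. The condition $\delta(M)>0$ is necessary for BK and for the general framework, but for EK we have proved only that it is sufficient. Finally, when $\delta(M)=0$ the methods may still converge for particular right-hand sides, and our analysis does not cover that situation.
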